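# The Running Empirical Fisher Learns the Hessian

Claude

*Autonomous unpublished manuscript*

## Abstract

Natural gradient descent is often implemented by replacing the Fisher matrix with a running average of gradient outer products. The usual justification requires the gradient noise covariance to resemble the Hessian, and it has been disputed whether the method uses curvature when this fails. We prove that it does. For a self-concordant loss, a constant learning rate $\lambda$ and a long enough memory, the running average approaches $C+\frac{\lambda}{2}K$, where $C$ is the noise covariance and $K$ is the Hessian at the minimum. The covariance of the iterates approaches $\frac{\lambda}{2}K^{-1}$, whatever the shape of the noise. The results hold for the unmodified discrete-time algorithm from any starting point, provided that the noise is nondegenerate and varies slowly with the parameters. The condition number and the smallest noise variance enter only through logarithms. As applications, we obtain a Newton-type complexity bound and recover a Gaussian posterior covariance without knowing the noise.

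## 1. Introduction

Many optimizers precondition the stochastic gradient $g_t\in\mathbb R^D$ by its own second moment. The basic full-matrix method is

$$F_{t+1}=\beta F_t+(1-\beta)\,g_tg_t^{\rm T},\qquad w_{t+1}=w_t-\lambda F_{t+1}^{-1}g_t. \tag{1}$$

We call $F_t$ the *running empirical Fisher*. Online natural gradient methods (Le Roux et al., 2007) and root-free adaptive methods (Lin et al., 2024) are built on this rule. Adam uses the square root of the diagonal of $F_t$ (Kingma and Ba, 2015).

Whether (1) is a second-order method is a long-standing question. At the optimum of a well-specified likelihood model, the gradient covariance is proportional to the Hessian. Kunstner et al. (2019) and Martens (2020) showed that, outside this situation, gradient outer products at a given point need not resemble the curvature. Kunstner et al. asked why such methods work, and suggested adaptation to gradient variance as an explanation. However, $F_t$ is averaged along a trajectory that $F_t$ itself controls. To our knowledge, no theorem identifies the matrix produced by this feedback at a constant learning rate.

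We answer this question for self-concordant losses. Our contributions are:

- We prove that $F_t$ approaches $C+\frac\lambda2K$ in relative error. The method adapts to both variance and curvature, and the learning rate sets their proportion.
- We prove that the iterates have covariance approximately $\frac\lambda2K^{-1}$. The matrices $C$ and $K$ need not commute. On quadratic losses every $\lambda>0$ is allowed.
- We deduce that (1), with a small gradient perturbation and restarts, minimizes a self-concordant loss in a number of steps polylogarithmic in the condition number and the inverse accuracy.

Section 2 explains the mechanism, and Section 3 reviews earlier work. Section 4 states the theorems, and Section 5 applies them. Proofs are in the appendix. Table 1 gives a summary.

**Table 1.** Results on preconditioning by gradient second moments. Here $\kappa$ is the condition number.

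| | Previous work | This work |
|---|---|---|
| Limit of $F_t$ | $C$, when evaluated at the optimum | $C+\frac\lambda2K$, along the actual trajectory |
| Iterate covariance | Computed for a fixed or idealized preconditioner | $\frac\lambda2K^{-1}$ for the adaptive rule (1) |
| Steps to accuracy $\vartheta$ | Polynomial in $\kappa$ or in $1/\vartheta$ | Polylogarithmic in both, with restarts |

## 2. Background

Consider $L(w)=\frac12aw^2$ in one dimension, without noise. If $F>\lambda a/2$, the iterate shrinks, and eventually $F$ decreases. If $F<\lambda a/2$, the iterate oscillates with growing amplitude, and eventually $F$ increases. Between these regimes, (1) has the exact two-cycle

$$F=\frac{\lambda a}{2},\qquad w=\pm\sqrt{\frac{\lambda}{2a}}.$$

On this cycle, the squared gradient measures the curvature. The effect comes from overshooting and is absent from gradient flow.

In several dimensions, take a quadratic loss and a *fixed* learning rate matrix $\Lambda$. The stationary covariance of discrete-time SGD satisfies (Liu et al., 2021, Theorem 3)

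$$\Lambda K\Sigma+\Sigma K\Lambda=\Lambda(K\Sigma K+C)\Lambda. \tag{2}$$

Suppose that $\Lambda=\lambda F^{-1}$, where $F=K\Sigma K+C$ is the stationary second moment of the gradient. The right side of (2) is then $\lambda\Lambda$, and the equation is solved by

$$\Sigma=\frac\lambda2K^{-1},\qquad F=C+\frac\lambda2K. \tag{3}$$

This calculation only identifies a candidate. It does not show that the algorithm approaches it. When $C$ is small in some direction, the candidate lies arbitrarily close to the boundary of stability, so arguments based on mixing for a frozen preconditioner lose their uniformity. Moreover, a single sequence of rank-one updates has to find all $D$ directions.

## 3. Related Works

**Empirical Fisher.** The counterexamples of Kunstner et al. (2019) concern per-sample outer products at the current point, and are consistent with our results. Lin et al. (2024) use outer products of minibatch gradients, as in (1), and support a second-order interpretation through invariance arguments and experiments. Amari et al. (2000) and Draca et al. (2026) maintain running estimates of the true Fisher matrix, which requires access to the model beyond its loss gradients.

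**Convergence Guarantees.** General analyses of preconditioned SGD assume eigenvalue bounds on the preconditioner and give rates polynomial in the conditioning (Bottou et al., 2018). Online Newton Step (Hazan et al., 2007) uses undiscounted outer products and projections. Its logarithmic regret on exp-concave losses gives a complexity polynomial in $1/\vartheta$, and does not relate its matrix to the Hessian.

**Finite Learning Rate.** Liu et al. (2021) solve (2) for an idealized natural gradient method whose preconditioner is defined by a stationary expectation. They find $\Sigma=\frac\lambda2K^{-1}$ without noise or momentum, assuming that stationarity holds. Our Lemma 4 is a finite-horizon form of the covariance calculation behind (2). The idea that oscillations transfer curvature into an adaptive preconditioner appears in Cohen et al. (2025), who derive it for RMSProp by informal time averaging. Regis and Chewi (2026), Fong and Yang (2026) and Loh et al. (2026) study such oscillations further, for diagonal methods with a square root.

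**Bayesian Inference.** Ahn et al. (2012) and Mandt et al. (2017) use estimated gradient covariances to approximate a posterior. Negrea et al. (2022) prove large-sample limits for prescribed preconditioners. These analyses do not treat the feedback between the estimate and the iterates.

**Proof Techniques.** We use the trace and log-determinant potential of Byrd and Nocedal (1989), and a coupling argument of the kind developed for saddle points by Jin et al. (2017).

## 4. Theory of the Running Empirical Fisher

### 4.1 Setting

Write $\varepsilon=1-\beta$, so that $1/\varepsilon$ is the memory length. The loss $L:\mathbb R^D\to\mathbb R$ is $C^3$, has Hessian $K(w)\succ0$, and attains its minimum $L^*$ at $w^*$. It is self-concordant:

$$|\nabla^3L(w)[h,h,h]|\le2\,(h^{\rm T}K(w)h)^{3/2}.$$

The gradient is $g_t=\nabla L(w_t)+\eta_t(w_t)$, where the $\eta_t$ are i.i.d. $C^1$ random vector fields with mean zero and covariance $C(w)$. Define

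$$G(w)=C(w)+\frac\lambda2K(w),\qquad V(F,G)=\log\det(G^{-1}F)+{\rm Tr}[GF^{-1}]-D\ge0.$$

Let $V_0=V(F_0,G(w_0))$ and $\mathcal W=\{w:L(w)\le L(w_0)+\lambda(2V_0+1)/\varepsilon\}$. We assume that there are $\nu\ge1$ and $\sigma\in(0,1]$ for which the following hold at every $w\in\mathcal W$.

**(A1) Noise size.** $\mathbb E\exp\!\big(\tfrac{2}{\lambda\nu}\eta_t(w)^{\rm T}K(w)^{-1}\eta_t(w)\big)\le2$.

**(A2) Slow variation.** $\mathbb E\exp(J_t(w)^2/\varepsilon^6)\le2$. Here $J_t(w)$ is the supremum of $\|K(w)^{-1/2}\nabla\eta_t(w')K(w)^{-1/2}\|$ over $\|w'-w\|_{K(w)}\le\frac12$.

**(A3) Noise floor.** The field $\eta_t$ is the sum of a random field and an independent Gaussian vector $\mathcal N(0,C_0)$, with $C_0\succeq\sigma^2\frac\lambda2K(w)$.

**(A4) Initialization.** $F_0\succeq\frac\lambda2K(w_0)+\nabla L(w_0)\nabla L(w_0)^{\rm T}$.

Additive noise satisfies (A2) automatically. Any large enough multiple of $I_D$ satisfies (A4).

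### 4.2 Limit of the Preconditioner

**Theorem 1** (Noise covariance plus Hessian). *There is an absolute constant $c_0$ with the following property. Assume (A1)–(A4). Let $\alpha,\rho\in(0,1)$, $T\ge1$ and $\ell=1+\log\frac{T}{\rho\sigma\varepsilon}$. Suppose that*

$$\frac1\varepsilon\ge\Big(\frac{2D\nu\ell}{\alpha}\Big)^{c_0}, \tag{4}$$

*and that either $\lambda\le\varepsilon^6$ or $L$ is quadratic. Put*

$$T_0=\frac{8(L(w_0)-L^*)}{\lambda}+\frac{16V_0+2\log(1/\varepsilon)}{\varepsilon}.$$

*With probability at least $1-\rho$, for all $T_0\le t\le T$,*

$$(1-\alpha)\,G(w^*)\preceq F_t\preceq(1+\alpha)\,G(w^*),\qquad L(w_t)-L^*\le\frac\lambda\varepsilon.$$

*Remark.* If $G(w_0)\preceq F_0\preceq\kappa G(w_0)$, then $V_0\le D\log\kappa$. Thus a poor initial preconditioner has only a logarithmic cost. Replacing $\alpha$ by $\alpha/(1+\nu)$ shows that $F_t-C(w^*)$ approximates $\frac\lambda2K(w^*)$ to relative error $\alpha$. The curvature term is therefore resolved even when the noise term is larger.

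*Remark.* Some nondegeneracy is necessary. Without noise, if $L$ is an isotropic quadratic and $F_0\propto I_D$, the iterates stay on a line and $F_t$ decays to zero on its orthogonal complement. Since (4) involves only $\log(1/\sigma)$, an exponentially small noise floor suffices.

### 4.3 Fluctuation of the Parameters

**Theorem 2** (Noise-independent covariance). *Under the hypotheses of Theorem 1, write $K=K(w^*)$. With probability at least $1-\rho$, the average $\langle\cdot\rangle$ over any $N\ge1/\varepsilon$ consecutive steps in $[T_0,T)$ satisfies*

$$(1-\alpha)\frac\lambda2K^{-1}\preceq\big\langle(w_t-w^*)(w_t-w^*)^{\rm T}\big\rangle\preceq(1+\alpha)\frac\lambda2K^{-1},$$

$$\|\langle w_t\rangle-w^*\|_K\le\alpha\sqrt{\lambda/2},\qquad\Big|\langle L(w_t)\rangle-L^*-\frac{\lambda D}4\Big|\le\alpha\frac{\lambda D}{4}.$$

*Remark.* These are the moments of the Gaussian approximation to the Gibbs distribution at temperature $\lambda/2$. For plain SGD, the fluctuation depends on $C$. Under (1), the noise affects the memory that the theorem requires, but not the limiting moments.

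## 5. Applications

### 5.1 Bayesian Inference with Unknown Noise

**Corollary 1.** *Let $L$ be quadratic, let $\eta_t\sim\mathcal N(0,C)$ with $C\succ0$, and let $\lambda>0$ be arbitrary. Under (A4) and (4), Theorems 1 and 2 hold with*

$$\nu=1+\frac6\lambda{\rm Tr}[K^{-1}C],\qquad\sigma^2=\min\Big\{1,\frac2\lambda\,{\rm eig}_{\min}(K^{-1}C)\Big\}.$$

If $L$ is the negative logarithm of a Gaussian posterior, the choice $\lambda=2$ reproduces its mean and covariance to accuracy $\alpha$. The update uses neither $K$ nor $C$. The error tends to zero as the memory grows, with the learning rate held fixed.

### 5.2 Newton-Type Complexity

**Corollary 2.** *Let $L$ be as in Section 4.1, with $a_-I_D\preceq K(w)\preceq a_+I_D$ on $\{L\le L(w_0)+1\}$. Let $\kappa=a_+/a_-$, $\Delta\ge\max\{1,L(w_0)-L^*\}$ and $\vartheta,\rho\in(0,\frac14)$. Run (1) in stages $j=0,\dots,\lceil\log_2(1/\vartheta)\rceil$. In stage $j$:*

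- *use the learning rate $\lambda_j=2^{-j}\varepsilon^6$;*
- *add $\mathcal N(0,\frac{\lambda_ja_-}{6D}I_D)$ noise to the exact gradient;*
- *start from the current point $w$, with $F=(\lambda_ja_++|\nabla L(w)|^2)I_D$.*

*For suitable $\varepsilon$ and stage lengths, the final point satisfies $L-L^*\le\vartheta$ with probability at least $1-\rho$. The number of steps is at most*

$$\Big(\Delta+\log\frac1\vartheta\Big)\cdot{\rm poly}\Big(D,\ \log\frac{\kappa\Delta}{\rho},\ \log\log\frac1\vartheta\Big).$$

The near-linear dependence on $\Delta$ parallels the damped phase of Newton's method. Cutting-plane methods have better complexity bounds. The content of the corollary is that gradient outer products alone remove the polynomial dependence on $\kappa$, without gradient differences, projections or line searches.

### 5.3 Minibatch Noise under Misspecification

Consider least squares with per-sample loss $\frac12(a^{\rm T}w-y)^2$ and i.i.d. minibatches of size $S$. Suppose that $|K^{-1/2}a|\le R$ and that $|a^{\rm T}w-y|\le r$ on $\mathcal W$. Add a Gaussian perturbation with $C_0\succ0$ and ${\rm Tr}[K^{-1}C_0]\le\lambda$.

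Hoeffding's inequality for vectors gives (A1) with $\nu=O(1+R^2r^2/(\lambda S))$. It gives (A2) when $S$ exceeds a constant times $R^4\varepsilon^{-6}$. Nothing is assumed about the correctness of the linear model. When $C\ll\lambda K$, Theorem 1 says that $\lambda F_t^{-1}\approx2K^{-1}$, however different the shapes of $C$ and $K$ are.

## 6. Concluding Remark

At a constant learning rate, the running empirical Fisher is the sum of a variance term and a curvature term. The curvature term is produced by the algorithm's own fluctuations, so it cannot be seen by evaluating outer products at a single point.

The exponent $c_0$ given by our proof is very large, and the bounds do not certify practical values of $\beta$. Assumption (A2) excludes strongly state-dependent noise from small batches. We have not treated momentum, structured approximations of $F_t$, or nonconvex losses.

## Appendix A. Proofs in Section 4

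We use two potentials. The first shows that $F_t$ never falls far below the stability threshold (Section A.2). The second then drives $F_t$ to $G$ (Section A.3).

### A.1 Preliminaries

**Normalization.** Put $f=\frac2\lambda(L-L^*)$, $H=\nabla^2f$ and $\xi_t=\frac2\lambda\eta_t$. Multiply $g_t$ by $2/\lambda$, and multiply $F_t,C,C_0,G$ by $4/\lambda^2$, keeping their names. Then $G=H+C$. With

$$P_t=F_t^{-1},\qquad d_t=P_{t+1}g_t,\qquad q_t=g_t^{\rm T}d_t,$$

the update is $w_{t+1}=w_t-2d_t$. Since $\beta F_t=F_{t+1}-\varepsilon g_tg_t^{\rm T}\succ0$, we have $\varepsilon q_t<1$. The rank-one update formulas give

$$P_{t+1}=\frac{P_t}\beta-\frac{\varepsilon d_td_t^{\rm T}}{1-\varepsilon q_t},\qquad\det F_{t+1}=\frac{\beta^D\det F_t}{1-\varepsilon q_t}, \tag{5}$$

$$(1-\varepsilon q_t)P_t\preceq P_{t+1}\preceq P_t/\beta. \tag{6}$$

**Conventions.** The letter $c$ denotes absolute constants. We write $\tilde O(a)$ for a quantity of norm at most $(2D\nu\ell)^ca$, with $c$ independent of $c_0$. We choose $c_0$ last. By (4), each of the finitely many terms $\tilde O(\varepsilon^a)$ below with $a>0$ is then smaller than any prescribed constant times $\alpha$.

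Let $\delta=\varepsilon^{1/10}$. Let $k$ be the least odd integer at least $\varepsilon^{-1/150}$, let $m=k^8$, and let $n$ be the least multiple of $m$ that is at least $\varepsilon^{-1/9}$. In particular, $m\delta$ is small and $m^3\delta^2\le k^{-2}$.

An event is *likely* if its conditional failure probability is at most $e^{-10\ell}$. The conclusion of a lemma holds *on likely events* if it holds on an intersection of at most $1/\varepsilon$ of them. The whole proof uses fewer than $e^{8\ell}$ likely events, so its failure probability is below $\rho$.

**Standard facts.** If a centered vector $X$ satisfies $\mathbb Ee^{|X|^2/v}\le2$, then $\mathbb E|X|^2\le v$, $\mathbb E|X|^4\le cv^2$ and $\mathbb Ee^{a^{\rm T}X}\le e^{cv|a|^2}$ (Vershynin, 2018, Chapter 2).

We also use two properties of self-concordant functions (Nesterov, 2004, Section 4.1):

- If $r=\|w'-w\|_{K(w)}<1$, then $(1-r)^2K(w)\preceq K(w')\preceq(1-r)^{-2}K(w)$.
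- If $r=\|\nabla L(w)\|_{K(w)^{-1}}\le\frac12$, then $L(w)-L^*\le r^2$ and $\|w-w^*\|_{K(w)}\le2r$.

For a quadratic loss, the Hessian is constant and the second property holds for all $r$. The condition $\lambda\le\varepsilon^6$ is used only to apply these two properties.

**Local frames.** The algorithm is equivariant under affine changes of coordinates. The *frame at $w$* is a coordinate system $u$ with origin $w$ and $H(w)=I$. In this frame, $\xi_t$, $C$ and $G$ without arguments denote their values at the origin. For $w\in\mathcal W$, (A1) gives $\mathbb Ee^{|\xi_t|^2/\nu}\le2$ and ${\rm Tr}\,C\le\nu$.

**Lemma 1.** *Use the frame at a point $w\in\mathcal W$ chosen independently of $\eta_t$. On the ball $|u|\le1/\varepsilon$,*

$$\|H(u)-I\|\le3\varepsilon^2,\qquad G(u)=G+\tilde O(\varepsilon^2).$$

*Define $r_t$ by $\nabla f(u)+\xi_t(u)=\nabla f(0)+u+\xi_t+r_t(u)$. It is likely that $r_t$ is $4\varepsilon^2$-Lipschitz on this ball, and hence bounded by $4\varepsilon$. It is also likely that $\xi_t=\tilde O(1)$.*

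*Proof.* If $\lambda\le\varepsilon^6$, the ball has $K(w)$-radius $\sqrt{\lambda/2}/\varepsilon\le\varepsilon^2$. This gives the Hessian bound. By (A2), it is likely that $J_t\le c\varepsilon^3\sqrt\ell\le\varepsilon^2$, which gives the Lipschitz bound. Also $\mathbb E|\xi_t(u)-\xi_t|^2\le\varepsilon^4$, so $C(u)=C+\tilde O(\varepsilon^2)$. The last claim follows from (A1).

If $L$ is quadratic and $\lambda>\varepsilon^6$, the ball may be larger than the ellipsoid in (A2). In this case we understand the supremum defining $J_t$ to be over all $w'$, as part of assumption (A2). This makes no difference for additive noise or least squares, where $\nabla\eta_t$ is constant. The same argument then applies, with $H(u)=I$. ∎

### A.2 Stability

Let $\psi(\mu)=2(1/\mu-1)_+^2$. This function is convex and $C^1$, and $\psi'(\mu)\le4(\mu^{-2}-\mu^{-3})$ for all $\mu>0$. Define

$$E_t=\nabla f(w_t)^{\rm T}P_t\nabla f(w_t)+\frac1\varepsilon{\rm Tr}\,\psi\big(H(w_t)^{-1/2}F_tH(w_t)^{-1/2}\big).$$

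By (A4), $E_0\le1$.

Call a time $s$ *regular* if $w_s\in\mathcal W$ and $E_s\le2\delta^2/\varepsilon$. In the frame at such a $w_s$, we have $P_s\preceq(1+\delta)I$. By (6), the next $n$ steps satisfy

$$P_t/\beta\preceq2I,\qquad|d_t|^2\le2q_t\le2/\varepsilon, \tag{7}$$

whatever the noise. The iterates $u_t$ therefore remain in the ball of Lemma 1. Setting $x_t=\nabla f(0)+u_t$ and $z_t=\xi_t+r_t(u_t)$, we obtain

$$g_t=x_t+z_t,\qquad x_{t+1}=x_t-2d_t. \tag{8}$$

**Lemma 2** (Instability causes a burst). *Let $s$ be regular, and suppose that $\|P_s\|\ge1+\delta/(3\sqrt D)$ in the frame at $w_s$. On likely events, $q_t>\varepsilon^{-3/4}$ for some $t\in[s,s+n)$.*

*Proof.* Write $P=P_s$ and $B=I-2P$. Let $v$ be a unit eigenvector for the top eigenvalue $p$ of $P$. Then $b:=\|B\|=2p-1$ and $Bv=-bv$.

By (A3), the noise at time $s$ contains an independent summand $\sigma Zv$ with $Z\sim\mathcal N(0,1)$. Condition on all other randomness, and assume the Lipschitz bounds of Lemma 1, which do not involve $Z$. Put $\theta=\varepsilon^{1/4}$. Call a value of $Z$ *quiet* if $\varepsilon q_t\le\theta$ throughout the window.

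Take two quiet values that differ by $h/\sigma$. Mark the second trajectory by primes, and write $\Delta$ for differences between the trajectories. By (6), every inverse preconditioner on either trajectory lies between $(1-n\theta)P$ and $(1+n\theta)P$. Hence every gradient on either trajectory satisfies $g^{\rm T}Pg\le2\theta/\varepsilon$. We have the exact identity

$$\Delta d_t=P_{t+1}\Delta g_t-\varepsilon\sum_{j=s}^t\beta^{t-j}\Big[(g_j^{\rm T}d_t')\,P_{t+1}\Delta g_j+(\Delta g_j^{\rm T}d_t')\,P_{t+1}g_j'\Big].$$

By Cauchy–Schwarz and (7), both $|g_j^{\rm T}d'_t|$ and $|d'_t|\,|P_{t+1}g'_j|$ are at most $c\theta/\varepsilon$. Therefore

$$|\Delta d_t-P\Delta g_t|\le cn\theta\max_{s\le j\le t}|\Delta g_j|.$$

Moreover, $\Delta g_s=hv$, and $|\Delta g_t-\Delta x_t|\le4\varepsilon^2|\Delta x_t|$ for $t>s$. Thus $a_j:=\Delta x_{s+1+j}$ satisfies

$$a_0=-2phv+e_0,\qquad a_j=Ba_{j-1}+e_j,\qquad|e_j|\le cn\theta\max\{|h|,|a_0|,\dots,|a_{j-1}|\}.$$

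Suppose that $|a_i|\le5|h|b^i$ for all $i<j$, where $j<n$. Since $n^2\theta=O(\varepsilon^{1/36})$,

$$|a_j+2phB^jv|\le5cn^2\theta\,|h|b^j\le|h|b^j.$$

As $2\le2p\le4$, induction gives $|h|b^j\le|a_j|\le5|h|b^j$ for all $j<n$.

Both trajectories stay in the ball, so $|a_{n-1}|\le2/\varepsilon$. The quiet values therefore form a set of diameter at most

$$\frac{2b^{1-n}}{\varepsilon\sigma}\le\frac2{\varepsilon\sigma}\exp\Big(-\frac{\varepsilon^{-1/90}}{4\sqrt D}\Big)\le e^{-10\ell}.$$

The density of $Z$ is below one, which proves the claim. ∎

**Lemma 3** (Bursts dissipate energy). *Suppose that $w_s\in\mathcal W$ and $E_s\le\delta^2/\varepsilon$. On likely events, $E_{s+n}\le\delta^2/\varepsilon$, and for all $t\in[s,s+n)$,*

$$E_t\le2\delta^2/\varepsilon,\qquad\varepsilon q_t\le5\delta^2.$$

*Proof.* Use the frame at $w_s$ and the events of Lemma 1, so that $z_t=\tilde O(1)$. Put $Q_t=x_t^{\rm T}P_tx_t$ and $\hat E_t=Q_t+\varepsilon^{-1}{\rm Tr}\,\psi(F_t)$. Then $\hat E_s=E_s$. The true gradient differs from $x_t$ by at most $3\varepsilon$, and the Hessian differs from $I$ by at most $3\varepsilon^2$. Hence $|\hat E_t-E_t|\le1$ whenever $\hat E_t\le1/\varepsilon$.

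By (8),

$$Q_{t+1}=x_t^{\rm T}P_{t+1}x_t-4\big(|d_t|^2-d_t^{\rm T}P_{t+1}d_t\big)+4d_t^{\rm T}P_{t+1}z_t.$$

Convexity of $F\mapsto{\rm Tr}\,\psi(F)$ gives

$${\rm Tr}\,\psi(F_{t+1})-{\rm Tr}\,\psi(\beta F_t)\le\varepsilon g_t^{\rm T}\psi'(F_{t+1})g_t\le4\varepsilon\big(|d_t|^2-d_t^{\rm T}P_{t+1}d_t\big).$$

The terms in parentheses cancel in $\hat E_{t+1}$. Next, (7) gives ${\rm Tr}\,\psi(\beta F_t)-{\rm Tr}\,\psi(F_t)\le c\varepsilon D$. Finally, (5) and (7) give

$$x_t^{\rm T}P_{t+1}x_t\le\frac{Q_t}\beta-\varepsilon(q_t-z_t^{\rm T}d_t)^2\le\frac{Q_t}{\beta}-\frac\varepsilon2q_t^2+\tilde O(1).$$

As long as $\hat E_t\le1/\varepsilon$, these bounds and Young's inequality imply

$$\hat E_{t+1}-\hat E_t\le-\frac\varepsilon2q_t^2+\tilde O(1+\sqrt{q_t})\le-\frac\varepsilon4q_t^2+\tilde O(\varepsilon^{-1/3}). \tag{9}$$

Over the window, the positive terms total $\tilde O(\varepsilon^{-4/9})$. This is much less than $\delta^2/\varepsilon=\varepsilon^{-4/5}$. By induction, (9) holds throughout, and both $\hat E_t$ and $E_t$ are at most $2\delta^2/\varepsilon$. Also, $q_t\le2Q_t/\beta+\tilde O(1)\le5\delta^2/\varepsilon$.

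If $E_s\le\delta^2/(2\varepsilon)$, the bound on $E_{s+n}$ follows as well. Otherwise, one of two cases occurs.

1. $Q_s\ge\delta^2/(4\varepsilon)$. Then $y:=g_s^{\rm T}P_sg_s\ge\delta^2/(9\varepsilon)$, and $q_s=y/(\beta+\varepsilon y)>\varepsilon^{-3/4}$.
2. ${\rm Tr}\,\psi(F_s)\ge\delta^2/4$. Then $\|P_s\|\ge1+\delta/\sqrt{8D}$, and Lemma 2 applies.

In both cases some $q_t$ exceeds $\varepsilon^{-3/4}$. Summing (9) gives $E_{s+n}\le E_s-\frac14\varepsilon^{-1/2}+\tilde O(\varepsilon^{-4/9})\le E_s$. ∎

### A.3 Descent

The next inequality uses the covariance generated by finitely many past noise terms. It therefore remains valid at, and slightly beyond, the stability boundary.

**Lemma 4.** *Let $0\prec P\preceq(1+\delta)I$ and $B=I-2P$. For independent centered vectors $\xi_j$ with covariance $C$, put*

$$e_t=P\xi_t-2\sum_{j=1}^kP^2B^{j-1}\xi_{t-j}. \tag{10}$$

*Then*

$${\rm Tr}[P(I+2C)]-D-\mathbb E[e_t^{\rm T}Ce_t]\le-\big\|P^{1/2}(I+C)P^{1/2}-I\big\|_{\rm F}^2+\frac Dk.$$

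*Proof.* Diagonalize $P$, with eigenvalues $p_i$, and put $b_i=1-2p_i$. Then

$$\mathbb E[e_t^{\rm T}Ce_t]=\sum_{i,l}p_ip_lC_{il}^2\Big(1+4p_ip_l\sum_{j=0}^{k-1}(b_ib_l)^j\Big).$$

The inner sums are positive because $k$ is odd. The terms with $i\ne l$ therefore total at least $\sum_{i\ne l}p_ip_lC_{il}^2$, which is the off-diagonal part of the squared Frobenius norm.

Fix a diagonal index and drop it from the notation. Put $y=pC_{ii}$ and $\tau=\sum_{j<k}b^{2j}$. Its contribution to the left side, plus its contribution to the squared norm, is

$$p+2y-1-y^2(1+4p^2\tau)+(p+y-1)^2=2py-4\tau(py)^2-p(1-p).$$

Maximizing over $py$ and using $4p(1-p)=1-b^2$, we bound this by

$$\frac1{4\tau}-\frac{1-b^2}4=\frac{b^{2k}}{4\tau}.$$

If $|b|\le1$, then $\tau\ge kb^{2k}$. If $|b|>1$, then $\tau\ge k$ and $b^{2k}\le(1+2\delta)^{2k}\le2$. In both cases the bound is at most $1/k$. ∎

Let $\gamma=1/k$, $G_t=G(w_t)$ and $V_t=V(F_t,G_t)$. Define

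$$U_t=\frac\varepsilon2f(w_t)+V_t-\gamma\log\det(G_t^{-1}F_t),\qquad\Gamma_t=\|P_t^{1/2}G_tP_t^{1/2}-I\|_{\rm F}.$$

Since $|\log y|\le y-\log y$ for $y>0$,

$$\Big|U_t-\frac\varepsilon2f(w_t)-V_t\Big|\le\gamma(V_t+D). \tag{11}$$

**Lemma 5.** *Let $s$ be regular. On likely events, if $\varepsilon q_t\le5\delta^2$ for all $t\in[s,s+m)$, then*

$$U_{s+m}\le U_s-\varepsilon m\big(\Gamma_s^2-\tilde O(1/k)\big).$$

*Proof.* Use the frame at $w_s$ and the events of Lemma 1. Write $P=P_s$, $B=I-2P$ and $G=I+C$. Sums over $t$ range over the window.

*Step 1: a pathwise bound.* At the end of the window, replace $G_{s+m}$ by $G$, and replace $f$ by its quadratic Taylor polynomial $\varphi$. Since $|u_{s+m}|^2\le8m^2/\varepsilon$, Lemma 1 and (7) show that this changes $U_{s+m}/\varepsilon$ by at most one. By (8),

$$\tfrac12\big(\varphi(u_{t+1})-\varphi(u_t)\big)=-q_t+z_t^{\rm T}d_t+|d_t|^2.$$

By (5) and (6),

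$$\varepsilon^{-1}\big(\log\det F_{t+1}-\log\det F_t\big)\le(1+5\delta^2)q_t-D,$$

$$\varepsilon^{-1}{\rm Tr}[G(P_{t+1}-P_t)]\le{\rm Tr}[GP]+\tilde O(m\varepsilon)-|d_t|^2-d_t^{\rm T}Cd_t.$$

Add these three relations with weights $1$, $1-\gamma$ and $1$, and sum over $t$. The terms $|d_t|^2$ cancel, leaving

$$\frac{U_{s+m}-U_s}\varepsilon\le-\frac\gamma2\sum_tq_t+m({\rm Tr}[GP]-D)+\sum_t\big(z_t^{\rm T}d_t-d_t^{\rm T}Cd_t\big)+\tilde O(m/k). \tag{12}$$

*Step 2: freezing the preconditioner.* Define the linear process

$$\hat x_s=x_s,\qquad\hat d_t=P(\hat x_t+\xi_t),\qquad\hat x_{t+1}=\hat x_t-2\hat d_t.$$

Put $A=1+\sum_tq_t$. By (6), $P_{t+1}$ is within relative error $5m\delta^2$ of $P$. Hence $|d_t-Pg_t|\le cm\delta^2\sqrt{q_t}$. Since $\|B\|^m\le2$ and $|r_t|\le4\varepsilon$, unrolling the two recursions gives

$$|x_t-\hat x_t|+|d_t-\hat d_t|\le cm^2\delta^2\sqrt A.$$

Replacing $(z_t,d_t)$ by $(\xi_t,\hat d_t)$ in (12) therefore costs $\tilde O(m^3\delta^2A)=\tilde O(A/k^2)$. We also obtain $\sum_t|P\hat x_t|^2=\tilde O(A+m)$.

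*Step 3: concentration.* The events in this step concern only the linear process, which is driven by the i.i.d. vectors $\xi_t$. Apply Bernstein's inequality to $\sum_t\xi_t^{\rm T}P\xi_t$, and the exponential supermartingale bound with parameter $k^{-2}$ to $\sum_t\xi_t^{\rm T}P\hat x_t$. On likely events,

$$\sum_t\xi_t^{\rm T}\hat d_t\le m{\rm Tr}[PC]+\tilde O\Big(\sqrt m+k^2+k^{-2}\sum_t|P\hat x_t|^2\Big). \tag{13}$$

For $t\ge s+k$, we have $\hat d_t=e_t+PB^k\hat x_{t-k}$, with $e_t$ as in (10). Put $X=C^{1/2}e_t$ and $Y=C^{1/2}PB^k\hat x_{t-k}$. The vector $Y$ is determined by the noise before time $t-k$, and $X$ is independent of that noise. The triangle inequality for sub-Gaussian norms gives $\mathbb Ee^{|X|^2/v}\le2$ for some $v=\tilde O(k^2)$.

Take $\theta=k^{-6}$. Conditionally on the earlier noise, Cauchy–Schwarz gives

$$\mathbb Ee^{-\theta|X+Y|^2}\le\big(\mathbb Ee^{-2\theta|X|^2}\big)^{1/2}\big(\mathbb Ee^{-4\theta X^{\rm T}Y-2\theta|Y|^2}\big)^{1/2}\le e^{-\theta\mathbb E|X|^2+c\theta^2v^2}.$$

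The second factor is at most one because $\theta v$ is small. Iterate this inequality within each residue class of $t$ modulo $k+1$, and apply Markov's inequality. Summing over the classes and discarding the first $k$ nonnegative terms, we find on likely events that

$$\sum_t\hat d_t^{\rm T}C\hat d_t\ge m\,\mathbb E[e_t^{\rm T}Ce_t]-\tilde O\big(kv+m\theta v^2+k/\theta\big). \tag{14}$$

The error here is $\tilde O(m/k)$.

*Step 4: conclusion.* Insert (13) and (14) into (12). The errors proportional to $\sum_tq_t$ have coefficient $\tilde O(k^{-2})\le\gamma/2$, so the first term of (12) absorbs them. What remains is

$$m\big({\rm Tr}[P(I+2C)]-D-\mathbb E[e_t^{\rm T}Ce_t]\big)+\tilde O(m/k).$$

Lemma 4 completes the proof. ∎

### A.4 Proof of Theorem 1

We first record a consequence of the energy bound. If $E_t\le2\delta^2/\varepsilon$ and $F_t\preceq\tilde O(1)H(w_t)$, then $\|\nabla f(w_t)\|^2_{H(w_t)^{-1}}=\tilde O(\varepsilon^{-4/5})$. The second property of self-concordant functions gives

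$$f(w_t)+\|w_t-w^*\|_{H(w_t)}^2=\tilde O(\varepsilon^{-4/5}). \tag{15}$$

Let $s$ be regular with $\Gamma_s\le\frac12$. Then $F_s\preceq2G_s\preceq2(1+\nu)H(w_s)$, so (15) applies. Also $V_s\le\Gamma_s^2$, because $y-1-\log y\le(y-1)^2$ for $y\ge\frac12$. By (11), $U_s\le\Gamma_s^2+\tilde O(1/k)$.

Thus every regular time satisfies $\Gamma_s^2\ge\min\{\frac14,U_s\}-\tilde O(1/k)$. The conclusion of Lemma 5 becomes

$$U_{s+m}\le U_s-\varepsilon m\big(\min\{\tfrac14,U_s\}-\omega\big), \tag{16}$$

where $\omega=\tilde O(1/k)$ is deterministic and $0<\omega\le\frac18$.

The right side of (16) is increasing in $U_s$ and has fixed point $\omega$. As long as (16) holds at successive multiples of $m$, we therefore have $U_s\le\max\{U_0,\omega\}$. By (11), this implies

$$\frac\varepsilon2f(w_s)\le\frac\varepsilon2f(w_0)+2V_0+1,$$

which says that $w_s\in\mathcal W$.

We can now induct over windows of length $n$. Initially $w_0\in\mathcal W$ and $E_0\le1$. In each window, Lemma 3 bounds $E_t$ and $q_t$. Lemma 5 then applies in turn to each subwindow of length $m$, and keeps its endpoint in $\mathcal W$. At the end of the window, the hypotheses of Lemma 3 hold again. Hence (16) holds up to time $T$.

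While $U_s>\frac14$, it decreases by at least $\varepsilon m/8$ per subwindow. This phase lasts at most

$$\frac{8(L(w_0)-L^*)}\lambda+\frac{16V_0+1}\varepsilon+m$$

steps. Afterwards, $(U_s-\omega)_+$ contracts by the factor $1-\varepsilon m$ per subwindow. It follows that $U_s=\tilde O(1/k)$ at all multiples $s$ of $m$ in $[T_0-m,T]$. By (11), $V_s=\tilde O(1/k)$, so $F_s$ is within relative error $\tilde O(k^{-1/2})$ of $G_s$.

Within a subwindow, $F_t$ changes by relative error $O(m\delta^2)$, and $G_t$ and $H(w_t)$ change by relative error $\tilde O(\varepsilon^2)$. The approximation therefore holds at every $t\in[T_0,T]$, and so does (15). This gives $L(w_t)-L^*\le\lambda/\varepsilon$. It also places $w^*$ in the ball of Lemma 1 around $w_s$, so we may replace $G_s$ by $G(w^*)$. The total relative error is $\tilde O(k^{-1/2})\le\alpha$. ∎

### A.5 Proof of Theorem 2

Use the frame at $w^*\in\mathcal W$. By the preceding proof and Lemma 1, for $t\in[T_0,T]$,

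$$F_t=G+\tilde O(k^{-1/2}),\qquad u_t=\tilde O(\varepsilon^{-2/5}),\qquad g_t=u_t+\xi_t+O(\varepsilon).$$

Sum $F_{t+1}-F_t=\varepsilon(g_tg_t^{\rm T}-F_t)$ over an interval $[s,s+N)$. Since $\varepsilon N\ge1$,

$$\langle g_tg_t^{\rm T}\rangle=\langle F_t\rangle+\frac{F_{s+N}-F_s}{\varepsilon N}=I+C+\tilde O(k^{-1/2}).$$

Bernstein's inequality and the sub-Gaussian martingale inequality show that the following bounds are likely, entry by entry:

$$\langle\xi_t\rangle=\tilde O(N^{-1/2}),\qquad\langle\xi_t\xi_t^{\rm T}\rangle=C+\tilde O(N^{-1/2}),\qquad\langle u_t\xi_t^{\rm T}\rangle=\tilde O(\varepsilon^{-2/5}N^{-1/2}).$$

For the last bound, replace $u_t$ by zero whenever it exceeds its stated bound. This replacement is predictable and changes nothing on the event of Theorem 1. Expanding $g_tg_t^{\rm T}$ now gives

$$\langle u_tu_t^{\rm T}\rangle=I+\tilde O(k^{-1/2}).$$

For the mean, telescoping gives $\langle d_t\rangle=(u_s-u_{s+N})/(2N)=\tilde O(\varepsilon^{3/5})$. Moreover, $g_t=Gd_t+(F_{t+1}-G)d_t$ and $\langle|d_t|\rangle\le2\langle|g_t|^2\rangle^{1/2}=\tilde O(1)$. Hence $\langle g_t\rangle$, and therefore $\langle u_t\rangle$, is $\tilde O(k^{-1/2})$.

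Finally, $f(u_t)=\frac12(1+O(\varepsilon^2))|u_t|^2$, so $\langle f(u_t)\rangle=D/2+\tilde O(k^{-1/2})$. Undoing the normalization gives the three claims. ∎

## Appendix B. Proofs in Section 5

### B.1 Proof of Corollary 1

The noise is additive, so $J_t=0$ and (A2) holds. Assumption (A3) holds with $C_0=C$. In a local frame, $\xi_t$ is Gaussian with total variance $\tau=\frac2\lambda{\rm Tr}[K^{-1}C]$. Since $\nu\ge3\tau$,

$$\mathbb Ee^{|\xi_t|^2/\nu}\le(1-2\tau/\nu)^{-1/2}\le\sqrt3,$$

which gives (A1). ∎

### B.2 Proof of Corollary 2

On $\{L\le L(w_0)+1\}$, the calculation in Section B.1 gives (A1)–(A3) with $\nu=2$ and $\sigma^2=1/(3D\kappa)$. The reset of $F$ gives (A4).

Let $\Delta_j$ be the loss gap at the start of stage $j$. The Hessian bound gives $|\nabla L|^2\le2a_+\Delta_j$ there. Since $\frac{\lambda_ja_-}2I_D\preceq G\preceq\lambda_ja_+I_D$, the value of $V_0$ for this stage is at most

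$$D\log\big(2\kappa+4\kappa\Delta_j/\lambda_j\big).$$

We have $\Delta_0\le\Delta$. If stage $j-1$ succeeds, Theorem 1 gives $\Delta_j\le2\lambda_j/\varepsilon$.

Use $\lceil9\Delta\varepsilon^{-6}\rceil$ steps in stage $0$ and $\lceil\varepsilon^{-2}\rceil$ steps in every later stage. Take $\alpha=\frac12$, and divide the failure probability equally among the stages. Choose $1/\varepsilon$ to be a sufficiently large polynomial in $D$, $\log(\kappa\Delta/\rho)$ and $\log\log(1/\vartheta)$.

With this choice, (4) holds, each stage is at least as long as its $T_0$, and each set $\mathcal W$ lies inside $\{L\le L(w_0)+1\}$. Theorem 1 therefore applies to the stages in turn. The final gap is at most $2^{-j}\varepsilon^5\le\vartheta$ for $j=\lceil\log_2(1/\vartheta)\rceil$, and the stage lengths sum to the stated bound. ∎
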